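# On adaptive classical kernels for smoothing densities with convex support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Associated kernels are motivated by the view that classical symmetric kernels cannot cope with a boundary, even when each observation receives its own full bandwidth matrix. This paper determines when that view is right. Let the density be smooth and positive on a convex body of $\mathbb R^d$, $d\ge2$, and let the squared error be integrated over $\mathbb R^d$. Write $V_n$ for the mean number of vertices of the convex hull of $n$ uniform points of the body. For the Gaussian kernel and the compactly supported bump kernel, no choice of matrices, even one using the true density, gives a mean error of smaller order than $V_n/n$. Conversely, a selector that knows neither the density nor its support attains $O(n^{-4/(d+4)}+V_n/n)$, with a logarithmic factor on the second term in the Gaussian case. The usual rate $n^{-4/(d+4)}$ is therefore attainable on every polytope and, with the bump kernel, on every planar convex body. It is unattainable on positively curved supports when $d\ge3$. Full, diagonal and Scott matrices are compared for the Gaussian kernel on the box, the simplex and the ball.

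## 1. Introduction

A density that stays positive up to the edge of its support is difficult to smooth with a symmetric kernel. With a constant bandwidth the rate of convergence deteriorates; see Bertin et al. (2019, Section 2). One remedy is to fit the shape of the kernel to the support, as in Chen (1999) and Bouezmarni and Rombouts (2010). Kokonendji and Somé (2015) developed this idea into a theory of associated kernels with full bandwidth matrices. Another remedy keeps a classical kernel and lets its bandwidth matrix vary with the observation, as in Sain (2002) and Zougab et al. (2014). Kokonendji and Somé motivate the first remedy by stating that the second leaves some boundary bias. This raises a basic question: is that a defect of the existing selectors, or of every possible selector?

Earlier work does not appear to answer it. Adaptive bandwidths go back to Breiman et al. (1977) and Abramson (1982), and their theory mainly concerns interior points; see Terrell and Scott (1992). In one dimension, Dai and Sperlich (2010) shrink the bandwidth near an endpoint. Minimax results for methods that use the support are given by Bertin, Genest et al. (2023), Bertin, Klutchnikoff and Ouimet (2023), and Bertin and Klutchnikoff (2026). The rate $n^{-2/(d+1)}$ is familiar from the recovery of an unknown convex set (Mammen and Tsybakov, 1995). That is a worst case over unknown sets, and it does not restrict a selector that knows the support.

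Our purpose is to answer the question for every convex support and every smooth positive density on it. The boundary cost of adaptive Gaussian or bump kernels turns out to be the expected proportion of a uniform sample that lies on its own convex hull, up to a logarithmic factor for the Gaussian kernel. The lower bound allows the matrices to depend on the true density, whereas the upper bound uses the sample alone. Thus symmetry costs nothing in rate on a cube, and it costs a power of $n$ on a ball of dimension at least three.

The paper has the following plan. Section 2 states the main theorem and proves the lower bound. It then constructs an explicit local version of Scott's rule, and a modified version that gives the general upper bound. Section 3 compares three forms of bandwidth matrices, and compares classical with associated kernels. Section 4 contains final remarks. One geometric lemma is proved in the appendix, Section 5.

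## 2. Adaptive classical kernel estimators

Let $T\subset\mathbb R^d$, $d\ge2$, be compact and convex with nonempty interior. Let $X_1,\dots,X_n$ be independent with a density $f$ that vanishes outside $T$. We call $f$ *regular* if its restriction to $T$ is positive and extends to a $C^\infty$ function on $\mathbb R^d$.

We write $|\cdot|$ for volume and Euclidean length, and $\|\cdot\|$ for the norm of $L^2(\mathbb R^d)$. Positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, may depend on $T$, $f$ and the kernel, but not on $n$. Throughout, $n$ is large and $h=n^{-1/(d+4)}$.

**Definition 2.1.** Let $K(z)=k(|z|)$ be a probability density and $K_H(z)=(\det H)^{-1/2}K(H^{-1/2}z)$. An *adaptive classical kernel estimator* is
$$
\widehat f_n(x)=\frac1n\sum_{i=1}^nK_{H_i}(x-X_i),\tag{2.1}
$$
where the positive definite matrices $H_1,\dots,H_n$ may depend on the whole sample. Its mean integrated squared error is $\mathrm{MISE}=\mathbb E\|\widehat f_n-f\|^2$.

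We consider the Gaussian, bump and Epanechnikov kernels, whose profiles are proportional to
$$
e^{-r^2/2},\qquad e^{-1/(1-r^2)}\mathbf 1_{r<1},\qquad (1-r^2)_+ .
$$
Let $V_n$ be the expected number of vertices of the convex hull of $n$ independent uniform points of $T$.

**Theorem 2.2.** *Let $f$ be regular.*

*(i) For the Gaussian and bump kernels,*
$$
\mathbb E\inf_{H_1,\dots,H_n}\|\widehat f_n-f\|^2\ \ge\ c\,\frac{V_n}{n}.
$$
*The same holds for the Epanechnikov kernel when $T$ is a ball.*

*(ii) For each of the three kernels there is a selector of $H_1,\dots,H_n$, depending on neither $f$ nor $T$, such that*
$$
\mathrm{MISE}\ \le\ C\Big(n^{-4/(d+4)}+\Lambda_n\frac{V_n}{n}\Big).
$$
*Here $\Lambda_n=1$ if the kernel has compact support or $T$ is a ball. Otherwise $\Lambda_n$ is a power of $\log n$ whose exponent depends only on $d$.*

The known orders of $V_n$, recalled in Section 2.1, give the following consequences.

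**Corollary 2.3.** *Let $f$ be regular, and call $O(n^{-4/(d+4)})$ the usual rate.*

*(i) With the bump kernel, the usual rate is attainable if and only if $V_n=O(n^{d/(d+4)})$.*

*(ii) The usual rate is attainable on every polytope with all three kernels. It is attainable on every planar convex body with the two compactly supported kernels, and up to a power of $\log n$ with the Gaussian kernel.*

*(iii) Let $d\ge3$, and let the Gauss curvature be positive on a part of $\partial T$ of positive area. With the Gaussian or bump kernel, every selector has $\mathrm{MISE}\ge cn^{-2/(d+1)}$, so the usual rate is unattainable.*

**Remark 2.4.** The loss charges the values of $\widehat f_n$ outside $T$. Theorem 2.2(i) does not concern estimators that are afterwards cut off at $\partial T$, since their kernels are no longer classical.

### 2.1. Geometry of the support

Place the origin inside $T$, at the centre if $T$ is a ball, and let $T^\circ$ be the polar body. For $y$ in the interior of $T$, put
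$$
\delta(y)=\min_{u\in T^\circ}(1-u^\top y),\qquad M(y)=(T-y)\cap(y-T),
$$
$$
v(y)=|M(y)|,\qquad \omega(t)=|\{v\le t\}|.
$$
The function $\delta$ is one minus the gauge of $T$, and $y+M(y)$ is the Macbeath region of $y$. The set $M(y)$ is the unit ball of the norm
$$
\|z\|_y=\max_{u\in T^\circ}\frac{|u^\top z|}{1-u^\top y}.
$$
Thus $c|z|\le\|z\|_y\le C|z|/\delta(y)$. If $\|z\|_y\le s<1$, then
$$
(1-s)M(y)\subset M(y+z)\subset(1+s)M(y),\qquad |\delta(y+z)-\delta(y)|\le s\delta(y).\tag{2.2}
$$

A *cap* is the intersection of $T$ with a half-space. Let $T(\varepsilon)$ be the union of the caps of volume at most $\varepsilon$. Bárány and Larman (1988) proved the following, for small $\varepsilon$ and large $n$.

- **(B1)** In the interior of $T$, one has $T(\varepsilon)\subset\{v\le2\varepsilon\}$ and $\{v\le\varepsilon\}\subset T(C\varepsilon)$.
- **(B2)** There are caps $C_i$ and disjoint sets $C_i'\subset C_i$ with $c\varepsilon\le|C_i'|\le|C_i|\le C\varepsilon$ and $\bigcup C_i'\subset T(\varepsilon)\subset\bigcup C_i$.
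- **(B3)** The expected volume missed by the hull of $n$ uniform points is of order $|T(1/n)|$. It is always $O(n^{-2/(d+1)})$, and is of order $n^{-1}\log^{d-1}n$ for polytopes.

The order is exactly $n^{-2/(d+1)}$ under the curvature assumption of Corollary 2.3(iii), in every dimension $d\ge2$ (Schütt, 1994). We also use the inequality $|D-D|\le4^d|D|$ for convex $D$ (Rogers and Shephard, 1957).

**Lemma 2.5.** *(i) For $t>0$ and $\lambda\ge1$, $\omega(\lambda t)\le C\lambda\,\omega(t)$.*

*(ii) For $0<s\le1$, $\int_{s\le\delta\le2s}v^{-1}\le Cs^{-(d-1)/2}$.*

*(iii) Let $b=1-1/(2d)$. There is $a=a(d)>0$, with $a\le1/\{(d+1)(d+4)\}$, such that for each $n$ there are smooth positive functions $\theta,\beta$ on the interior of $T$ satisfying*
$$
\theta\asymp\min\{h^2\delta^{-b},(nv)^{-a}\},\qquad \beta\asymp\theta\delta^2,
$$
$$
|D^r\beta(y)[z_1,\dots,z_r]|\le C_r\,\beta(y)\prod_{i=1}^r\|z_i\|_y\quad(r\ge1),
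$$
$$
y^\top\nabla^2\beta(y)\,y\ge c\theta(y)-Ch^2.\tag{2.3}
$$

**Proof.** This is given in Section 5.

By Efron's (1965) identity, $V_n/n$ is the expected fraction of $T$ missed by the hull of $n-1$ uniform points. Hence (B1), (B3) and Lemma 2.5(i) give
$$
V_n/n\asymp\omega(1/n).\tag{2.4}
$$

### 2.2. Lower bound for all bandwidth matrices

We prove a stronger form of Theorem 2.2(i). A *hull mixture* is a finite sum $g=\sum_jw_jK_{H_j}(\cdot-z_j)$, with arbitrary weights $w_j\ge0$, arbitrary matrices, and centres $z_j$ in the convex hull of the sample. Besides (2.1), this includes Gaussian mixtures fitted by the EM algorithm.

**Proposition 2.6.** *Let $f$ be bounded and bounded away from zero on $T$. In the cases of Theorem 2.2(i), there is a random variable $Z_n$ with $\mathbb EZ_n\ge c\,\omega(1/n)$ such that every hull mixture satisfies $\|g-f\|^2\ge Z_n$.*

**Proof.** The Gaussian and bump profiles have the following property. For every $\eta\in(0,1)$ there are $A$ and $L\ge4$ such that
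$$
k(r)\le A\,k(r+t)+\eta\,k(r-t)\qquad(0\le t\le r/L).\tag{2.5}
$$
To check this, put $\lambda=\log(1/\eta)$ and suppose that $k(r)>\eta k(r-t)$. In the Gaussian case $rt\le2\lambda$, so $k(r)/k(r+t)\le e^{3\lambda}$.

In the bump case put $e=1-r^2>0$ and $u=2rt-t^2\le2/L$. The supposition reads $u<\lambda e(e+u)$. For $L\ge40\lambda$ this forces $u<e/4$, and then $u\le5\lambda e^2/4$. Since $2rt+t^2\le2u$, we get $\log\{k(r)/k(r+t)\}\le4u/e^2\le5\lambda$. This proves (2.5).

Take the caps of (B2) with $\varepsilon=1/n$. Write $C_i=\{x\in T:\ell_i(x)\le1\}$, where $\ell_i$ is affine and attains its minimum $0$ over $T$ at $o_i$. Call the cap *empty* if no observation satisfies $\ell_i\le2L+1$. The corresponding part of $T$ lies in $o_i+(2L+1)(C_i-o_i)$. Each cap is therefore empty with probability at least a positive constant depending on $L$. Set
$$
W=\bigcup_{i\text{ empty}}C_i,\qquad E=\bigcup_{i\text{ empty}}\{o_i+7(C_i-C_i)\}.
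$$
Then $W\subset E$ and $\mathbb E|W|\ge c\,\omega(1/n)$. Also $|E|\le C_1|W|$, with $C_1$ independent of $L$.

Fix a centre $z$ in the hull. For $x\in W$, let $x+s(x-z)$ be the point where the ray from $z$ through $x$ leaves $T$, and put
$$
x^\pm=x\pm2s(x-z).
$$
Suppose that $x$ lies in the empty cap $C_i$, and put $q=\ell_i(z)>2L+1$. As $\ell_i\ge0$ on $T$, we have $s\le1/(q-1)$. Thus $2s\le1/L$ and $sq\le2$. Both $x-o_i$ and $(z-o_i)/q$ belong to $C_i-o_i$, so $s(x-z)\in3(C_i-C_i)$. It follows that $x^\pm\in E$. Moreover $x^+\notin T$ unless $x\in\partial T$.

Along a ray from $z$ that leaves $T$ at radius $\rho$, the two maps are $t\mapsto2\rho-t$ and $t\mapsto3t-2\rho$. They are injective, and on $W$ they change the radius by a factor in $[3/4,5/4]$. Apply (2.5) along each ray and integrate in polar coordinates. This gives
$$
\int_Wg\le A\int_{E\setminus T}g+2^d\eta\int_Eg\tag{2.6}
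$$
for $g=K_H(\cdot-z)$, whatever $H$ may be. By linearity it holds for every hull mixture.

Put $\Delta=\int_E|g-f|$. Then (2.6) implies
$$
|W|\inf_Tf\le(1+A+2^d\eta)\Delta+2^d\eta\,C_1|W|\sup f .
$$
A small fixed $\eta$ gives $\Delta\ge c|W|$. By the Cauchy–Schwarz inequality, $\|g-f\|^2\ge c|W|=:Z_n$.

It remains to treat the Epanechnikov kernel on a ball. For $R\ge1$ and $L=4R$, one has
$$
k(r)\le2k(r+t)+(5/R)\,k(r-Rt)\qquad(0\le t\le r/L).
$$
Indeed, either $1-r^2\ge2(2rt+t^2)$, or $1-r^2\le5rt$. Use now $x^-=x-2Rs(x-z)$. Then $x^-\in T$ and $\ell_i(x^-)\le1+4R$, so $x^-$ lies in a spherical shell $S$ of volume at most $CR\,\omega(\varepsilon)$. The radial derivative of this map is $2R+1$. The last term of (2.6) becomes $CR^{-2}\int_Sg$.

Take $\varepsilon=c_R/n$, so small that each cap is empty with probability at least $3/4$. With probability at least $1/2$, half of the caps are empty, and then $|W|\ge c\,\omega(\varepsilon)$. These constants $c,C$ do not depend on $R$. A large fixed $R$ gives $\int_{E\cup S}|g-f|\ge c\,\omega(\varepsilon)$ on this event, and we conclude as before. ∎

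### 2.3. Construction of local bandwidth matrices

Choose a maximal family of interior points $y_j$ for which the sets $y_j+M_j/16$ are disjoint, where $M_j=M(y_j)$. Write
$$
v_j=v(y_j),\quad \delta_j=\delta(y_j),\quad N_j=nv_j,\quad U_j=y_j+\tfrac12M_j,\quad U_j^*=y_j+\tfrac34M_j.
$$
By maximality and (2.2), the sets $y_j+M_j/4$ cover the interior of $T$. The sets $U_j^*$ have bounded overlap. Indeed, those containing $y$ yield disjoint subsets $y_j+M_j/16$ of $y+4M(y)$, each of volume at least $cv(y)$.

By John's theorem, choose positive definite $\Sigma_j$ with $\Sigma_j^{1/2}B\subset M_j\subset\sqrt d\,\Sigma_j^{1/2}B$, where $B$ is the unit ball. We call $\Sigma_j^{-1/2}(x-y_j)$ the *coordinates of cell $j$*. Take smooth functions $0\le\varphi_j\le1$, supported in $U_j$ and equal to $1$ on $y_j+M_j/4$, whose derivatives of each order are uniformly bounded in these coordinates. For a fixed integer $m\ge1/a$, with $a$ as in Lemma 2.5, put
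$$
\chi_j=\varphi_j^{2m}\Big/\sum_i\varphi_i^{2m}.
$$
By (2.2), this partition of unity has the same kind of derivative bounds.

The construction also works with $M(y)$ replaced by $\operatorname{dist}(y,\partial T)B$, and with $v,\omega$ redefined accordingly. We call these *round cells*. For them, $\Sigma_j$ is a multiple of the identity and $\omega(t)\asymp t^{1/d}$ for small $t$.

Given a threshold $\Lambda\ge1$, let $J=\{j:N_j\ge\Lambda\}$. To *flatten* an observation means to give it the matrix $n^2I$.

**Lemma 2.7.** *Let $f$ be bounded and $\alpha>0$, and let $0<\theta_j\le CN_j^{-\alpha}$. Suppose that each observation is either flattened or assigned to a cell $U_j$, $j\in J$, that contains it. In the second case, suppose that its matrix lies between $\theta_j\Sigma_j$ and $C\theta_j\Sigma_j$. Let $\widehat f_{n,j}$ be the contribution of cell $j$ to (2.1). Then, for $0\le\kappa\le1$,*
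$$
\mathbb E\|\widehat f_n-\kappa f\|^2\le C\sum_{j\in J}\mathbb E\|\widehat f_{n,j}-\kappa f\chi_j\|^2+C\Lambda\,\omega(1/n).\tag{2.7}
$$
*Here $\Lambda$ is a sufficiently large constant if $K$ has compact support, $T$ is a ball, or the cells are round. Otherwise $\Lambda=(\log n)^{2/\alpha}$.*

**Proof.** The parts of $\widehat f_{n,j}-\kappa f\chi_j$ inside $U_j^*$ give the first term, by bounded overlap. The function $f\sum_{j\notin J}\chi_j$ is bounded and supported in $\{v\le C\Lambda/n\}$, which gives the second term. The flattened observations contribute at most $Cn^{-d}\le C\omega(1/n)$.

Only the parts of $\widehat f_{n,j}$ outside $U_j^*$ remain. They vanish when $K$ has compact support and $\Lambda$ is large. For the Gaussian kernel they are at most
$$
C\frac{n_j}{N_j}e^{-cN_j^\alpha}G_j(x),\qquad G_j(x)=\exp(-c\|x-y_j\|_{y_j}^2),
$$
where $n_j$ counts the observations in $U_j$. Since $\mathbb En_j^2\le CN_j^2$, Minkowski's inequality reduces the problem to bounding $\|\sum_{j\in J}e^{-cN_j^\alpha}G_j\|$. The set $J$ has $O(n)$ elements. For $\Lambda=(\log n)^{2/\alpha}$ this norm is therefore $O(ne^{-c\log^2n})$.

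On the unit ball, $M(y)=\{z:|z|^2+2|z^\top y|\le1-|y|^2\}$, so $v\asymp\delta^{(d+1)/2}$. Consider the cells with $s\le\delta_j<2s$. They satisfy
$$
|x-y_j|^2+\operatorname{dist}(x,\partial T)\le Cs\,(1+\|x-y_j\|_{y_j}^2).
$$
By comparison of volumes, at most $C(1+t)^{d-1}$ of their centres lie within $t\sqrt s$ of any point. Hence the sum of $G_j(x)$ over these cells is at most $C\exp\{-c\operatorname{dist}(x,\partial T)/s\}$, and its norm is $O(\sqrt s)$. The same bound holds for round cells on any $T$, since their centres are $cs$-separated and their radii are of order $s$.

In both cases $N_j\asymp(s/s_*)^\tau$, with $s_*=\omega(1/n)$ and $\tau=(d+1)/2$ or $\tau=d$. Summing $\sqrt s\exp\{-c(s/s_*)^{\alpha\tau}\}$ over dyadic $s$ gives $O(\sqrt{s_*})$. ∎

### 2.4. Standard version of the estimator

When $T$ is known, assign $X_i$ to cell $j$ with probability $\chi_j(X_i)$, independently for each $i$. Flatten it if $j\notin J$. Otherwise take
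$$
H_i=N_j^{-2/(d+4)}\Sigma_j.\tag{2.8}
$$
This is the rule of Scott (1992), with the size and scatter of the sample replaced by those of a Macbeath region.

**Proposition 2.8.** *Let $f$ be the restriction to $T$ of a $C^2$ function. With $\Lambda$ as in Lemma 2.7 for $\alpha=2/(d+4)$, rule (2.8) satisfies*
$$
\mathrm{MISE}\le C\int_T\min\{1,(nv)^{-4/(d+4)}\}+C\Lambda\,\omega(1/n).
$$
*This is $O(n^{-4/(d+4)})$ on a polytope, and $O(n^{-2/(d+1)})$ on a ball with $d\ge3$. With round cells it is $O(n^{-1/d})$ on every convex body.*

**Proof.** Put $\theta_j=N_j^{-2/(d+4)}$. The mean of $\widehat f_{n,j}$ is $K_{\theta_j\Sigma_j}*(f\chi_j)$. By symmetry of $K$ and Taylor's formula in cell coordinates, its integrated squared bias is $O(\theta_j^2v_j)$. Its integrated variance is $O(n^{-1}\theta_j^{-d/2})$. Both are $O(v_jN_j^{-4/(d+4)})$, so Lemma 2.7 applies.

The three special cases follow respectively from $\omega(t)=O\{t\log^{d-1}(1/t)\}$, from $v\asymp\delta^{(d+1)/2}$, and from $v\asymp\delta^d$. ∎

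### 2.5. Modified version of the estimator

The preceding bound is not sharp on every support: on a disc it contains an extra logarithm. To reduce the bias, we want to correct the density of the observations assigned to each cell before smoothing them. With equal weights, observations can be flattened but cannot be added. We therefore first create a surplus of mass near the boundary.

**Proposition 2.9.** *If $f$ is regular, then for each of the three kernels*
$$
\mathbb E\inf_{H_1,\dots,H_n}\|\widehat f_n-f\|^2\le C\{h^4+\Lambda_n\,\omega(1/n)\}.
$$

**Proof.** Take $\theta,\beta$ from Lemma 2.5, with values $\theta_j,\beta_j$ at $y_j$. We use Lemma 2.7 with $\alpha=a$. It suffices to construct randomized matrices.

**First step: a surplus of mass.** Let $A$ be a large constant, so that $\beta/(A\beta_j)\le1/2$ on $U_j$. Split $f\chi_j$ into two pieces, each with its own matrix:
$$
g_{j,0}=f\chi_j\Big(1-\frac{\beta}{A\beta_j}\Big),\qquad H_{j,0}=\theta_j\Sigma_j,
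$$
$$
g_{j,1}=f\chi_j\frac{\beta}{A\beta_j},\qquad H_{j,1}=\theta_j\Sigma_j+A^2\beta_j\,y_jy_j^\top.
$$
Since $\|y_j\|_{y_j}\le C/\delta_j$, both matrices lie between $\theta_j\Sigma_j$ and $C_A\theta_j\Sigma_j$. Write $\iota=(j,e)$ for a piece and $L_\iota=\operatorname{trace}(H_\iota\nabla^2)$. Then $\sum_\iota g_\iota=f$, and
$$
\sum_\iota L_\iota g_\iota=\sum_j\theta_j\operatorname{trace}\{\Sigma_j\nabla^2(f\chi_j)\}+A\sum_jy_j^\top\nabla^2(f\chi_j\beta)\,y_j .
$$

Evaluate this at $y$. The first sum is $O(\theta)$. In the second sum, replacing each $y_j$ by $y$ costs $O(\beta/\delta)$, because $\|y_j-y\|_y\le1$ and $\|y\|_y\le C/\delta$. After this replacement the sum equals
$$
y^\top\nabla^2(f\beta)\,y=f\,y^\top\nabla^2\beta\,y+O(\beta/\delta).
$$
Now $\beta/\delta\asymp\theta\delta\le Ch^2$. Thus (2.3) gives
$$
\sum_\iota L_\iota g_\iota\ge(cA-C)\theta-C_Ah^2,\tag{2.9}
$$
where $c,C$ do not depend on $A$.

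**Second step: correction of the bias.** We use a truncated deconvolution, a device familiar from mixture approximation (Kruijer et al., 2010). Let $\phi$ be the characteristic function of $K$. It is smooth, radial and bounded. Inverting its Taylor series gives $\gamma_0=1$, $\gamma_1<0$ and $\gamma_2,\dots,\gamma_{m-1}$ with
$$
\Big|\phi(\xi)\sum_{r<m}\gamma_r(-|\xi|^2)^r-1\Big|\le C|\xi|^{2m}\qquad(\xi\in\mathbb R^d).\tag{2.10}
$$
Put $q_\iota=\sum_{r<m}\gamma_rL_\iota^rg_\iota$ and $p_\iota=\max(q_\iota,0)$. Both are supported in $U_j$.

We have $g_\iota\ge c\varphi_j^{2m}$ and $|L_\iota^rg_\iota|\le C\theta_j^r\varphi_j^{2m-2r}$ for $r\le m$. Hence $q_\iota\ge0$ wherever $\varphi_j^2\ge C'\theta_j$, and $q_\iota=O(\theta_j^m)$ elsewhere. Together with (2.10) and Plancherel's theorem, this gives
$$
\|K_{H_\iota}*p_\iota-g_\iota\|^2\le C\theta_j^{2m}v_j\le Cv_jN_j^{-2}\qquad(j\in J).\tag{2.11}
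$$

At any point of $\bigcup_{j\in J}U_j$, all cells containing that point have $\theta_j\asymp\theta\le C\Lambda^{-a}$. For their pieces, $p_\iota=g_\iota+\gamma_1L_\iota g_\iota+O(\theta^2)$. Choose first $A$ and then $\Lambda$ large enough. By (2.9), at these points $\theta\le1$ and
$$
\sum_\iota p_\iota\le f\,(1-2\theta+C_0h^2).\tag{2.12}
$$

**Third step: assignment of the observations.** Put $\kappa=(1+2C_0h^2)^{-1}$, and choose $c_0>0$ with $c_0\theta_j\le\theta$ on every $U_j$. Call $j\in J$ an *inner cell* if $h^2\delta_j^{-b}\le N_j^{-a}$, and an *outer cell* otherwise. Set $\epsilon_j=0$ for inner cells and $\epsilon_j=c_0\theta_j$ for outer cells.

Independently for each $i$, give $X_i$ the label $\iota=(j,e)$, $j\in J$, with probability
$$
(1+\epsilon_j)\,\kappa\,p_\iota(X_i)/f(X_i).
$$
By (2.12), these probabilities sum to at most one. Flatten the observations that receive no label. Let $\widehat f_\iota$ be the contribution of those finally given the matrix $H_\iota$. Note that $\|K_{H_\iota}\|^2\le C\theta_j^{-d/2}/v_j$.

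In an inner cell, every observation labelled $\iota$ receives $H_\iota$. Then
$$
\mathbb E\|\widehat f_\iota-\kappa K_{H_\iota}*p_\iota\|^2\le Cn^{-1}\theta_j^{-d/2}\le Ch^4\delta_j^{bd/2}.\tag{2.13}
$$

In an outer cell we stratify. In cell coordinates, cover $U_j$ by $O(\rho^{-d})$ disjoint cubes $Q$ of side $\rho=N_j^{-1/(2d+2)}$. Put $\mu_Q=n\kappa\int_Qp_\iota$, and ignore cubes with $\mu_Q=0$. The number $n_Q$ of observations in $Q$ labelled $\iota$ is binomial with mean $(1+\epsilon_j)\mu_Q$. Give $H_\iota$ to the first $k_Q=\min(n_Q,\lfloor\mu_Q\rfloor)$ of them, and flatten the others.

Given the label and cube of every observation, the retained points are independent, with densities proportional to $p_\iota\mathbf 1_Q$. For $x,x'\in Q$,
$$
\|K_{H_\iota}(\cdot-x)-K_{H_\iota}(\cdot-x')\|^2\le C\|K_{H_\iota}\|^2\rho^2/\theta_j,
$$
since $\nabla K\in L^2$. The conditional integrated variance of $\widehat f_\iota$ is thus at most $Cn^{-2}\|K_{H_\iota}\|^2N_j\rho^2/\theta_j$.

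The conditional mean differs from $\kappa K_{H_\iota}*p_\iota$ by at most $n^{-1}\|K_{H_\iota}\|\sum_Q(\mu_Q-k_Q)$ in norm. If $\mu_Q\le1$, the shortfall $\mu_Q-k_Q$ is at most one. Otherwise
$$
\mu_Q-k_Q\le1+\frac{(n_Q-\mathbb En_Q)^2}{\epsilon_j\mu_Q}.
$$
The fourth central moment of $n_Q$ is $O(\mu_Q^2)$, so $\mathbb E(\mu_Q-k_Q)^2\le C\theta_j^{-2}$. As $\theta_j\asymp N_j^{-a}$ in an outer cell,
$$
\mathbb E\|\widehat f_\iota-\kappa K_{H_\iota}*p_\iota\|^2
\le\frac{C\theta_j^{-d/2}}{nN_j}\Big(\frac{N_j\rho^2}{\theta_j}+\frac{\rho^{-2d}}{\theta_j^2}\Big)
\le Cv_jN_j^{-1-1/(2d+2)}.\tag{2.14}
$$

**Fourth step: summation.** Since $bd/2>(d-1)/2$, Lemma 2.5(ii) gives
$$
\sum_j\delta_j^{bd/2}\le C\int_T\delta^{bd/2}v^{-1}<\infty.
$$
The terms (2.13) therefore sum to $O(h^4)$. For any $\zeta>0$, Lemma 2.5(i) gives
$$
\sum_{j\in J}v_jN_j^{-1-\zeta}\le C\sum_{r\ge0}2^{-r(1+\zeta)}\omega(C2^r/n)\le C\omega(1/n).
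$$
This bounds the sums of (2.11) and (2.14). Lemma 2.7 and $\|\kappa f-f\|^2=O(h^4)$ complete the proof. ∎

**Proof of Theorem 2.2.** Part (i) follows from Proposition 2.6 and (2.4).

For (ii), let $P$ be the convex hull of the first half of the sample. Consider the functions that vanish outside $P$ and are affine on $P\cap Q$ for each cube $Q$ of a grid of side $h$. They form a space of dimension $O(h^{-d})$. Let $\widetilde f$ be the orthogonal projection estimator on this space, computed from the second half of the sample. Taylor's formula and the usual variance bound give
$$
\mathbb E\|\widetilde f-f\|^2\le C\{\mathbb E|T\setminus P|+h^4+n^{-1}h^{-d}\}.
$$

The density $f$ is a mixture in which the uniform density has positive weight. Except with exponentially small probability, the first half therefore contains at least $cn$ independent uniform points. By (B3) and Lemma 2.5(i), $\mathbb E|T\setminus P|\le C\omega(1/n)$.

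Enumerate the $n$-tuples of positive definite matrices with rational entries. Select the first tuple for which $\|\widehat f_n-\widetilde f\|$ is within $1/n$ of its infimum. This rule uses only the sample. By continuity in the matrices and the triangle inequality, its error is at most
$$
\inf_{H_1,\dots,H_n}\|\widehat f_n-f\|+2\|\widetilde f-f\|+1/n.\tag{2.15}
$$
Proposition 2.9 and (2.4) now give (ii). ∎

**Remark 2.10.** For regular $f$, Proposition 2.6 is sharp up to the factor $\Lambda_n$, with no term in $h$. In the proof of Proposition 2.9, take the single piece $f\chi_j$, with $\theta_j=N_j^{-a}$ and matrix $\theta_j\Sigma_j$. Then $\sum_\iota p_\iota\le2f$ on the retained cells. Take $\kappa=1/4$ and treat every cell as outer. The hull mixture $4\widehat f_n$ has mean integrated squared error $O(\Lambda_nV_n/n)$.

## 3. Particular supports and forms of bandwidth matrices

### 3.1. Full, diagonal and Scott matrices

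Kokonendji and Somé (2015) compare full, diagonal and Scott matrices. In the adaptive setting, the Scott form is $H_i=h_iH_0$, with $H_0$ fixed and arbitrary scalars $h_i>0$. We say that $T$ has an *oblique part* if, on a subset of $\partial T$ of positive area, the outer normal has no zero coordinate. The ball and the simplex $\{x\ge0:\sum x_i\le1\}$ have oblique parts.

**Proposition 3.1.** *Let $K$ be Gaussian, and let $f$ be bounded and bounded away from zero on $T$. The infimum of $\|\widehat f_n-f\|^2$ over Scott matrices has expectation at least $cn^{-1/d}$. The same holds for diagonal matrices if $T$ has an oblique part.*

**Proof.** Put $r=n^{-1/d}$. For a large fixed $R$, choose at least $cr^{1-d}$ boundary points $x_j$ such that the balls $B_j=x_j+RrB$ are disjoint. In the diagonal case, choose them so that all coordinates of their outer unit normals $\nu_j$ are bounded away from zero. The sets $W_j=T\cap(x_j+rB)$ have volume at least $cr^d$.

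Fix a small $\eta>0$ and a large $L$, and suppose that no observation lies within $Lr$ of $x_j$. Consider one term $g=K_H(\cdot-X_i)$.

Suppose first that the largest eigenvalue of $H$ is at least $r^2$. There is then a vector $u$ with
$$
u^\top\nu_j=2r,\qquad |u|\le(R-1)r,\qquad u^\top H^{-1}u\le C.
$$
In the Scott case take it along $\nu_j$. In the diagonal case take it along the axis of the largest entry. Since $g(x)^2=e^{u^\top H^{-1}u}g(x+u)g(x-u)$, we obtain
$$
\int_{W_j}g\le C_\eta\int_{B_j\setminus T}g+\eta\int_{B_j}g.\tag{3.1}
$$

Otherwise, contract $W_j$ towards $X_i$ with ratio $1-r/|x_j-X_i|$. The image lies in $B_j$, and the value of $g$ increases by a factor of at least $e^{L/8}$. Thus $\int_{W_j}g\le2^de^{-L/8}\int_{B_j}g$, and (3.1) holds again for large $L$.

By linearity, (3.1) holds for $\widehat f_n$. The argument following (2.6) gives $\int_{B_j}(\widehat f_n-f)^2\ge cr^d$. Each ball $x_j+LrB$ is free of observations with probability bounded away from zero. Summation over $j$ finishes the proof. ∎

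Table 3.1 combines Theorem 2.2 with Propositions 2.8 and 3.1. On a box with sides parallel to the axes, each $M(y)$ is such a box, so (2.8) can be taken diagonal. Round cells give the upper bounds $n^{-1/d}$, after a linear change of variables in the Scott case. By (2.15), restricted to the relevant form, each entry is attained without knowledge of $f$ or $T$.

| Form of $H_i$ | Box | Simplex | Ball |
|---|---|---|---|
| Full | $O(n^{-4/(d+4)})$ | $O(n^{-4/(d+4)})$ | $\asymp n^{-2/(d+1)}$ |
| Diagonal | $O(n^{-4/(d+4)})$ | $\asymp n^{-1/d}$ | $\asymp n^{-1/d}$ |
| Scott | $\asymp n^{-1/d}$ | $\asymp n^{-1/d}$ | $\asymp n^{-1/d}$ |

*Table 3.1. Best MISE of the adaptive Gaussian estimator for a regular density, $d\ge2$.*

On the standard triangle, for example, a correlation structure improves the best rate from $n^{-1/2}$ to at least $n^{-2/3}$.

### 3.2. Comparison with associated kernels

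Associated kernel estimators have the form $n^{-1}\sum_iK_x(X_i)$, where the density $K_x$ depends on the target $x$. Symmetry meets the same obstruction in this form, even when the error is integrated over $T$ alone.

**Proposition 3.2.** *Let $f$ be uniform on $T$, and let each $K_x$ be a nonrandom density symmetric about $x$, possibly depending on $n$. The mean squared error integrated over $T$ is at least $cV_n/n$.*

**Proof.** Suppose that $v(x)\le1/n$. If $\int_TK_x\le3/4$, the absolute bias at $x$ is at least $1/(4|T|)$. Otherwise, symmetry shows that $x+M(x)$ carries at least half the mass of $K_x$. Then $\int_TK_x^2\ge n/4$, and the variance is at least $1/(4|T|)-1/(n|T|^2)$. Integrate over $\{v\le1/n\}$ and use (2.4). ∎

**Example 3.3.** A small asymmetry is enough on the unit ball. Put $x'=(1-h^2)x$, and let $K_x$ be uniform on $x'+\{M(x')\cap hB\}$. This set contains $x$ and lies in $T$. The mean is $x'$ and the covariance is $O(h^2)$, so $K_x$ is an associated kernel with bias $O(h^2)$ for $f\in C^2(T)$.

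The volume of the set is at least $ch^{d-1}\min\{h,\delta(x)+h^2\}$. The integrated variance is therefore $O(n^{-1}h^{-d})$. Extended by zero outside $T$, the estimator has $\mathrm{MISE}=O(n^{-4/(d+4)})$. For regular $f$ and $d\ge3$, it improves by a power of $n$ on every estimator (2.1) built from any of the three kernels.

## 4. Summary and final remarks

For regular densities on convex supports, the boundary cost of adaptive classical kernels is governed by the vertices of a random convex hull. Full bandwidth matrices remove this cost from the rate on polytopes and, with compactly supported kernels, in the plane. On positively curved supports of dimension at least three, no selector can remove it for Gaussian or bump kernels. On the ball, an associated kernel does. The form of the matrices also affects the exponent, as Table 3.1 shows.

Some questions remain. We have not removed the Gaussian logarithmic factor for general supports, and the Epanechnikov lower bound is proved only for balls. The term $n^{-4/(d+4)}$ in Theorem 2.2 is an upper bound; we do not claim that it is necessary for a fixed density. Rule (2.8) is explicit, but no efficient algorithm is offered for the selector in (2.15). Nonconvex supports, and lower bounds for densities vanishing at the boundary, are not treated.

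## 5. Appendix

We prove Lemma 2.5 here.

**Part (i).** Convexity gives $M((1-s)y+sy')\supset(1-s)M(y)+sM(y')$. By the Brunn–Minkowski inequality, the sets $\{v>t\}$ are convex.

The set $M(y)$ lies in a slab of width $C\delta(y)$. Its projection along the normal of that slab has area at least $cv(y)/\delta(y)$. Since $M(0)$ contains a ball about the origin,
$$
v((1-s)y)\ge c\,s\,v(y)/\delta(y)\qquad(0<s\le1/2).\tag{5.1}
$$

Let $t<v(0)$. On the segment from $0$ to $\xi\in\partial T$, the set $\{v\le t\}$ has the form $\{\delta\le\delta_t(\xi)\}$. In polar coordinates, $\omega(t)$ is comparable to the integral of $\delta_t$ against the cone measure of $\partial T$.

Suppose that $\lambda t<v(0)$. Apply (5.1) at $y=(1-\delta_t)\xi$, where $v(y)=t$, with $s=C\lambda\delta_t$ and $C$ large. If $s\le1/2$, we obtain $\delta_{\lambda t}\le\delta_t+s$. Otherwise $\delta_{\lambda t}\le1\le2s$. This proves the claim in this range. The remaining range follows from $\omega(v(0)/2)>0$ and $\omega\le|T|$.

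**Part (ii).** This estimate corresponds to a known packing bound for Macbeath regions (Arya et al., 2017). We give a short proof using the universal barrier of Nesterov and Nemirovskii (1994). Put
$$
\ell(u)=1-u^\top y,\qquad \Psi_p(y)=\int_{T^\circ}\ell(u)^{-p}\,du,\qquad \Phi_p=p^{-1}\log\Psi_p .
$$
Let $\mathbb E_p$ refer to the density $\ell^{-p}/\Psi_p$ on $T^\circ$, and put $w=u/\ell(u)$. Differentiation gives
$$
\nabla\Phi_p=\mathbb E_pw,\qquad z^\top\nabla^2\Phi_p\,z=\mathbb E_p(w^\top z)^2+p\operatorname{Var}_p(w^\top z).\tag{5.2}
$$
Since $|w^\top z|\le\|z\|_y$, each derivative of $\Phi_p$ of positive order is uniformly bounded in the norm $\|\cdot\|_y$.

The map $u\mapsto w$ sends $T^\circ$ onto $P_y=(T-y)^\circ$, with Jacobian $\ell^{-d-1}$. Thus $w$ is uniform on $P_y$ under $\mathbb E_{d+1}$, and $\Psi_{d+1}=|P_y|$. We have $P_y\subset M(y)^\circ\subset P_y-P_y$, while John's theorem gives $|M(y)||M(y)^\circ|\asymp1$. Therefore
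$$
\Psi_{d+1}\asymp1/v.\tag{5.3}
$$

Contract $P_y$ with ratio $1/4$ towards a maximizer of $|w^\top z|$. On the image, $|w^\top z|\ge\|z\|_y/2$. Hence $z^\top\nabla^2\Phi_{d+1}z\ge c\|z\|_y^2$, and $\det\nabla^2\Phi_{d+1}\ge cv^{-2}$.

The layer $S=\{s\le\delta\le2s\}$ has volume $O(s)$. On it, $\nabla\Phi_{d+1}$ is injective and bounded by $C/s$. The Cauchy–Schwarz inequality and a change of variables give
$$
\int_Sv^{-1}\le C|S|^{1/2}\Big(\int_S\det\nabla^2\Phi_{d+1}\Big)^{1/2}\le C(s\cdot s^{-d})^{1/2}.
$$

**Part (iii).** We first show that, for $p\ge d+4$,
$$
\mathbb E_p(1-\delta/\ell)^2\le C_d\,p^{-2}.\tag{5.4}
$$
Let $G(t)=|\{u\in T^\circ:\ell(u)\le\delta(1+t)\}|$. Contraction towards a minimizer of $\ell$ gives $G(t)\le(1+pt)^dG(1/p)$. Also $\int(1+t)^{-p}dG\ge e^{-1}G(1/p)$. Integration by parts yields
$$
\int t^2(1+t)^{-p}dG\le\frac{G(1/p)}{p^2}\int_0^\infty s^2(1+s)^d(1+s/p)^{-p}\,ds.
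$$
The last integral decreases in $p$ and is finite for $p=d+4$. Since $1-\delta/\ell\le\ell/\delta-1$, this proves (5.4).

Write $F'=y^\top\nabla F$ and $F''=y^\top\nabla^2F\,y$. We have $\delta\,w^\top y=\delta/\ell-\delta$. By (5.2) and (5.4),
$$
\delta\,\Phi_p'=1+O(p^{-1}+\delta),\qquad \delta^2\Phi_p''=1+O(p^{-1}+\delta).\tag{5.5}
$$
Also $\delta\,\Phi_{d+1}'$ and $\delta^2\Phi_{d+1}''$ are bounded, because $|\delta\,w^\top y|\le1$. The constants in these estimates depend only on $d$.

For small $a,\sigma>0$ and large $p$, define
$$
\widetilde\delta=(\Psi_p/\Psi_{2p})^{1/p},\qquad \vartheta_1=h^2\widetilde\delta^{-b},\qquad\vartheta_2=(\Psi_{d+1}/n)^a,
$$
$$
\theta=(\vartheta_1^{-\sigma}+\vartheta_2^{-\sigma})^{-1/\sigma},\qquad\beta=\theta\,\widetilde\delta^{\,2}.
$$
Since $\widetilde\delta^{-p}=\mathbb E_p\ell^{-p}$, Jensen's inequality and (5.4) give $\delta\le\widetilde\delta\le2\delta$ for large $p$. With (5.3), this proves the stated orders of $\theta$ and $\beta$.

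The function $\log\theta$ depends on $(\log\vartheta_1,\log\vartheta_2)$ through a fixed function whose derivatives of positive order are bounded. The derivatives of $\log\beta$ are therefore bounded in $\|\cdot\|_y$, uniformly in $n$. This proves the derivative bounds for $\beta$.

Finally, put $\pi=\vartheta_1^{-\sigma}/(\vartheta_1^{-\sigma}+\vartheta_2^{-\sigma})$. Then
$$
(\log\theta)'=\pi(\log\vartheta_1)'+(1-\pi)(\log\vartheta_2)',
$$
$$
(\log\theta)''=\pi(\log\vartheta_1)''+(1-\pi)(\log\vartheta_2)''-\sigma\pi(1-\pi)\{(\log\vartheta_1-\log\vartheta_2)'\}^2.
$$
We have $\log\widetilde\delta=\Phi_p-2\Phi_{2p}$. Set $\tau=2-\pi b\in[2-b,2]$. By (5.5), both $\delta(\log\beta)'$ and $\delta^2(\log\beta)''$ equal $-\tau+O(p^{-1}+a+\sigma+\delta)$. Consequently
$$
\delta^2\beta''/\beta=\tau^2-\tau+O(p^{-1}+a+\sigma+\delta),
$$
where $\tau^2-\tau\ge1-b>0$.

Choose $p$ large and $a,\sigma,\delta_0$ small, all depending only on $d$. Then $\beta''\ge c\theta$ wherever $\delta\le\delta_0$. Where $\delta>\delta_0$, both $\theta$ and $|\beta''|$ are $O(h^2)$. This proves (2.3). ∎
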